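# The Cost of Global Large Margin Training for Hidden Markov Models with Few Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin training of HMMs from transcripts alone is a non-convex problem. The bundle method of Do and Artières closes an approximation gap in $O(1/\lambda\epsilon)$ iterations, but this gap does not bound the distance to the optimal value. We study the cost of coming within $\epsilon$ of that value, for HMMs with uniform transitions and state scores that are linear in a fixed number $d$ of parameters. For the hard-max objective with features bounded by $G$, time $(1+G^2/\lambda\epsilon)^{(d-1)/2}$ times a polynomial in the input length suffices. Under the Strong Exponential Time Hypothesis this exponent is optimal for every $d\ge2$, even for a three-state Gaussian HMM with tied means. In contrast, for every fixed $d$ the soft-max objective can be minimized globally in time polynomial in the input length and $\log(1/\epsilon)$.

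## 1. Introduction

Hidden Markov Models (HMMs) for speech and handwriting are usually trained from transcripts. A transcript lists the units that occur in a signal but not their boundaries. Its score is therefore a maximum, or a soft maximum, over many alignments, and this makes the large margin objective non-convex.

Early methods restored convexity by fixing the alignments (Sha & Saul, 2007) or by relaxation (Jiang & Li, 2007). Do and Artières (2009) kept the non-convex objective. They extended the bundle method of (Teo et al., 2007) and proved that it still stops within $O(G^2/\lambda\epsilon)$ iterations. In experiments they observed a rate closer to $\log(1/\epsilon)$. They also found the hard-max and soft-max objectives similarly accurate, and the first much faster to optimize.

Their $\epsilon$ bounds the gap between the best value seen and the minimum of a cutting plane model. For a non-convex risk this model need not lie below the objective. It is natural to ask whether the same rate, or the logarithmic one, can be had for the true optimization error. Hardness is to be expected when the model grows with the input, so we fix the number $d$ of parameters. We allow any algorithm, with full access to the data.

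We consider HMMs with uniform transitions and linear state scores. Let $n$ be the input length and $\kappa=1+G^2/\lambda\epsilon$. Our contributions are:

- A lower bound for the hard-max objective. Under the Strong Exponential Time Hypothesis (SETH), accuracy $\epsilon$ cannot be reached in time $\kappa^{(d-1)/2-\delta}\,\mathrm{poly}(n)$ for any $d\ge2$ and $\delta>0$, even with three states.
- A matching algorithm with running time $\kappa^{(d-1)/2}\,\mathrm{poly}(n)$. Under SETH, time $\kappa\,\mathrm{poly}(n)$ is thus possible exactly when $d\le3$.
- An algorithm for the soft-max objective that is polynomial in $n$ and $\log(1/\epsilon)$ for each fixed $d$. Under the Exponential Time Hypothesis (ETH), the hard-max objective has no such algorithm even for $d=2$.

We first define the two objectives and discuss earlier work. Then we prove the lower bound. Finally we give the two algorithms.

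## 2. Large Margin Training and Its Accuracy

### 2.1. Models and Objective Functions

The HMM has $N$ states, each labeled with a phone, and at least two phones occur. States that share a label play the role of mixture components. Initial and transition probabilities are uniform. Frame $t$ consists of one vector $x_{t,s}\in\mathbb Q^d$ for each state $s$. A state sequence $\mathbf s$ has score

$$g(\mathbf x,\mathbf s,\mathbf w)=\langle\Phi(\mathbf x,\mathbf s),\mathbf w\rangle,\qquad \Phi(\mathbf x,\mathbf s)=\sum_t x_{t,s_t}.\tag{1}$$

Every log-linear emission model has this form. For a Gaussian example, let state $s$ emit frames with identity covariance and with mean $\mathbf w$ in block $s$ and zero elsewhere. The log joint density of this tied-mean HMM is (1) plus a term independent of $\mathbf s$, which cancels below.

The transcript $\mathbf y(\mathbf s)$ is the sequence of labels of $\mathbf s$ with consecutive repeats merged. A training set consists of pairs $(\mathbf x^i,\mathbf y^i)$, $i\le K$, where $\mathbf x^i$ has $T_i$ frames. The set $S_i=\{\mathbf s:\mathbf y(\mathbf s)=\mathbf y^i\}$ of *alignments* is assumed nonempty. Let $\Delta_i(\mathbf s)\le T_i$ be the Hamming distance between $\mathbf y^i$ and $\mathbf y(\mathbf s)$, the shorter being padded with blanks. Write $g_i(\mathbf s,\mathbf w)=g(\mathbf x^i,\mathbf s,\mathbf w)$.

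The hard-max objective, Eqs. (3) and (8) of (Do & Artières, 2009), is

$$f^H(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\underbrace{\sum_i\max_{\mathbf s}\big[g_i(\mathbf s,\mathbf w)+\Delta_i(\mathbf s)\big]}_{R_+(\mathbf w)}-\underbrace{\sum_i\max_{\mathbf s\in S_i}g_i(\mathbf s,\mathbf w)}_{R_-(\mathbf w)}.$$

The soft-max objective, their Eqs. (4) and (9), is

$$f^S(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_i\max\Big(0,\log\frac{Q_i(\mathbf w)}{P_i(\mathbf w)}\Big),$$

where

$$P_i=\sum_{\mathbf s\in S_i}e^{g_i(\mathbf s,\mathbf w)},\qquad Q_i=\sum_{\mathbf s\notin S_i}e^{g_i(\mathbf s,\mathbf w)+\Delta_i(\mathbf s)}.$$

Both are evaluated on a trellis of polynomial size. A node records the time, the state, the number of labels emitted, and whether a mismatch has occurred. Then $g_i$ and $\Delta_i$ are additive along paths, with a final charge for missing labels, and the last node determines membership in $S_i$.

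### 2.2. Training to Accuracy $\epsilon$

An *$\epsilon$-solution* for $f$ is a rational $\mathbf w$ with $f(\mathbf w)\le\min f+\epsilon$. The input consists of the training set and rationals $\lambda>0$ and $\epsilon\in(0,1]$. Its length in bits is $n$, so $n$ already accounts for $\log(1/\epsilon)$. We put

$$T=\sum_iT_i,\qquad G=\sum_{i,t}\max_s\|x^i_{t,s}\|_1,\qquad\kappa=1+\frac{G^2}{\lambda\epsilon}.$$

The functions $R_+$ and $R_-$ are convex and $G$-Lipschitz.

We use two standard hypotheses about formulas with $\nu$ variables (Impagliazzo & Paturi, 2001). ETH says that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$. SETH says that for every $\delta>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$.

### 2.3. Earlier Algorithms and Lower Bounds

Alternating between alignment and convex training (Yu & Joachims, 2009) gives no global guarantee. Zhang et al. (2010) showed that the $O(1/\epsilon)$ rate is tight for particular cutting plane methods, on convex problems that other methods solve faster. Hardness results for likelihood and Viterbi training (Abe & Warmuth, 1992; Cohen & Smith, 2010) let the number of parameters grow.

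The work closest to our construction concerns parametric shortest paths. Carstensen (1983) and Mulmuley and Shah (2001) built graphs whose shortest path changes superpolynomially often as one parameter varies. Gajjar and Radhakrishnan (2019) made these graphs planar. We borrow from this line of work the recursion on three copies of a graph, the term linear in the entry vertex, and the quadratic link costs. Encoding a discrete search along a parabola goes back to (Pardalos & Vavasis, 1991). Splitting variables into groups is a usual step in SETH reductions (Pătraşcu & Williams, 2010).

These shortest path results count breakpoints, and two obstacles separate them from a tight time bound for HMMs. First, the planar construction bounds its coefficients by $m^{O(k^2)}$ for $m^k$ breakpoints, which yields no fixed power of $1/\epsilon$. We need, and obtain, precision of order $m^{-2k}$. Second, it chooses each edge weight freely, whereas a three-state HMM offers only three scores per frame.

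## 3. Lower Bound for the Hard-Max Objective

Lemma 3.1 builds a small path problem whose cost vanishes exactly on a large set of parameter values. Lemma 3.2 uses it to encode a formula. Lemma 3.3 turns the result into a training set, and Theorem 3.1 derives the lower bound.

### Reading the digits of a parameter

A *board* is a finite sequence of columns. A column is a finite set of integer positions, each with a cost that depends on a parameter $z$. A *walk* chooses one position in each column, consecutive choices differing by at most 1, and pays the sum of their costs. Boards can be concatenated. Multiplying a board by a number multiplies all its costs.

Fix integers $k,m\ge1$ and put

$$B=km,\qquad q=4^{k+1}B,\qquad\theta_j=(4q)^{-2j}.$$

A *register column* has the positions $2i$ with $|i|\le B$, and a walk at $2i$ is *in register $i$*. The register cannot change between two adjacent register columns.

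For $\alpha\beta\le0$, the board $\mathrm{Link}(\alpha,\beta)$ has columns $0,\dots,2m$. The even-numbered ones are register columns, and the others contain all positions in $[-2B,2B]$. All costs are zero, except that:

- an odd position in column $2l-1$ costs $(2l-1)|\alpha\beta|/8$;
- register $i$ costs $-\alpha(\alpha-\beta)i^2/8$ in the first column and $-\beta(\beta-\alpha)i^2/8$ in the last.

A walk from register $i$ to register $i'$ exists exactly when $|i-i'|\le m$. It visits at least $|i-i'|$ odd positions, and the least it can pay for them is $|\alpha\beta|(i-i')^2/8$. Since

$$(\alpha i-\beta i')^2=\alpha(\alpha-\beta)i^2+\beta(\beta-\alpha)i'^2+\alpha\beta(i-i')^2,$$

the least total cost from $i$ to $i'$ is

$$-\tfrac18(\alpha i-\beta i')^2.\tag{2}$$

A *closed* link has its odd positions deleted. It forces $i'=i$, and (2) still holds.

Declare each of the levels $1,\dots,k$ open or closed. Let $\mathcal A_j$ be the set of numbers $\sum_{l=1}^ja_lq^{-l}$ with integer digits $|a_l|\le m$, where $a_l=0$ at closed levels. The digits are unique because $q>2m$.

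We define boards $\Gamma_j(h)$ for $0\le j\le k$ and $|h|\le4q^{-j-1}$. The board $\Gamma_0(h)$ is one register column, in which register $i$ costs $(z-hi)^2$. For $j\ge1$ put $\sigma=q^{-j}$, $\alpha=2(h-\sigma)$ and $\beta=2\sigma$. Then $\Gamma_j(h)$ is the concatenation

$$\tfrac14\Gamma_{j-1}(\alpha),\quad\mathrm{Link}(\alpha,\beta),\quad\tfrac12\Gamma_{j-1}(\beta),\quad\mathrm{Link}(\beta,\alpha),\quad\tfrac14\Gamma_{j-1}(\alpha),$$

with both links closed if level $j$ is closed. Since $q\ge16$ we have $-3\sigma\le\alpha\le-\sigma$, so all five parts are defined.

**Lemma 3.1.** *Call a walk through $\Gamma_j(h)$ regular if it starts and ends in the same register $i$ and, for some $A\in\mathcal A_j$, costs at least $(z-A-hi)^2$ for all $z$.*

*(a) Every walk is regular or costs at least $\theta_j$ for all $z$.*

*(b) For every $A\in\mathcal A_j$ and $|i|\le B-jm$, some walk from $i$ to $i$ costs exactly $(z-A-hi)^2$.*

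*Proof.* We use induction on $j$, the case $j=0$ being clear. We need the identity

$$\tfrac14(u-\alpha i)^2+\tfrac14(u-\beta i')^2-\tfrac18(\alpha i-\beta i')^2=\tfrac12\big(u-\sigma(i'-i)-hi\big)^2,\tag{3}$$

which holds because $(\alpha i+\beta i')/2=\sigma(i'-i)+hi$.

(a) By induction the three inner walks have nonnegative costs. Since $|\alpha i-\beta i'|\le5\sigma B$, the two links together cost at least $-7\sigma^2B^2$.

If some inner walk is not regular, the total cost is at least

$$\tfrac14\theta_{j-1}-7\sigma^2B^2=(4q^2-7\cdot16^jB^2)\,\theta_j\ge\theta_j.$$

Otherwise the inner walks are regular, with registers $i,i',i''$ and points $A,A',A''\in\mathcal A_{j-1}$. Suppose $A\ne A'$. Then $|A-A'|\ge q\sigma\ge16B\sigma$. Using $u^2+v^2\ge(u-v)^2/2$ on the first two inner walks, the total cost is at least

$$\tfrac18(16B\sigma-5B\sigma)^2-7\sigma^2B^2\ge\sigma^2\ge\theta_j.$$

The case $A''\ne A'$ is symmetric.

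It remains to treat $A=A'=A''$. Split the cost of the middle walk into two halves and apply (2) and (3) on each side. The total cost is at least

$$\tfrac12\big(z-A-\sigma(i'-i)-hi\big)^2+\tfrac12\big(z-A-\sigma(i'-i'')-hi''\big)^2.\tag{4}$$

If $i''\ne i$, the two expressions being squared differ by at least $\sigma-h\ge\sigma/2$, so (4) is at least $\sigma^2/16\ge\theta_j$. If $i''=i$, the walk is regular with point $A+\sigma(i'-i)\in\mathcal A_j$.

(b) Write the given point as $A'+a_j\sigma$ with $A'\in\mathcal A_{j-1}$. Take the inner walks for $A'$ in registers $i$, $i+a_j$ and $i$, and cheapest walks through the links. By (3) the cost is as claimed. □

The board $\Gamma_k(0)$ has at most $3^k(2m+2)$ columns. Each of its costs is either a constant in $[-1,1]$ or has the form $\gamma(z-u)^2$ with $|u|\le4B/q\le1/4$. The weight $\gamma>0$ depends only on the column, and these weights sum to 1.

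### Encoding a formula

From now on $d'=d-1\ge1$ and $z\in\mathbb R^{d'}$. Constants in $O(\cdot)$ may depend on $d$ and $k$. Take a CNF formula with $\nu$ variables and $J\ge1$ nonempty clauses, and set $m=2^{\lceil\nu/(d'k)\rceil}$. The *affine part* of a cost is what remains when its quadratic term is dropped.

**Lemma 3.2.** *One can build a board with $X=O(Jm^2)$ columns and positions in $\{1,\dots,Y\}$, where $Y=O(m^2)$, with the following properties.*

*(a) Every walk costs $J\|z\|^2$ plus the affine parts along it. Each affine part involves at most one coordinate of $z$ and has coefficients in $[-1,1]$.*

*(b) The least cost $V(z)$ is nonnegative, and is attained by a walk that starts and ends at position $Y$.*

*(c) If the formula is satisfiable, $V$ vanishes somewhere in $[-1,1]^{d'}$. Otherwise $V\ge\theta_k$ everywhere.*

*Proof.* Split the variables into groups of size at most $\log_2m$, indexed by pairs $(l,j)$ with $l\le d'$ and $j\le k$. A digit $v\in\{-m,\dots,m\}$ assigns values to a group through the bits of $v\bmod m$. Let $\mathcal A=(\mathcal A_k)^{d'}$, with all levels open. A point of $\mathcal A$ encodes an assignment, digit $j$ of coordinate $l$ being used for group $(l,j)$. Every assignment is encoded.

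For a triple $(l,j,v)$, concatenate $d'$ copies of $\Gamma_k(0)$, one for each coordinate of $z$. In copy $l$, close level $j$ and replace $z_l$ by $z_l-vq^{-j}$. All other levels stay open. By Lemma 3.1, each walk through this board costs at least $\theta_k$, or at least $\|z-A\|^2$ for some $A\in\mathcal A$ whose digit $(l,j)$ is $v$. For each such $A$, some walk costs exactly $\|z-A\|^2$.

For a clause, take the boards of all triples $(l,j,v)$ such that $v$ satisfies a literal of the clause in group $(l,j)$. They have equal length. Stack them in the same columns, translated by successive multiples of $4B+2$, so that no walk can pass from one to another. The stack fits in $\{1,\dots,Y\}$ with $Y=d'k(2m+1)(4B+2)$.

Concatenate the $J$ stacks. Before, between and after them, insert $Y$ columns containing all positions $1,\dots,Y$ at cost zero. Walks through different stacks can then be chosen independently, and joined to position $Y$ at both ends. This gives (b). Since $|vq^{-j}|\le1/16$, every square is centered in $[-1/2,1/2]$, which gives (a).

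If $A$ encodes a satisfying assignment, then $V(A)=0$. Now let the formula be unsatisfiable and consider any walk. Either it pays $\theta_k$ in some stack, or it pays at least $\sum_{r\le J}\|z-A^r\|^2$, where $A^r\in\mathcal A$ satisfies clause $r$. The points $A^r$ cannot all be equal. Two of them are therefore at distance at least $q^{-k}$, and the sum is at least $q^{-2k}/2\ge\theta_k$. □

### From a board to a transcript

The position of a walk will be the lag of an alignment behind a marker in the transcript. Different lags meet the marker at different frames, so one phone can carry all the costs.

**Lemma 3.3.** *Consider the HMM with three states, labeled $\mathsf a,\mathsf b,\mathsf c$, and $d$ parameters. From the board of Lemma 3.2 one can build a training set with $\lambda=2J$ and $n,G=O(J^3m^{12})$, together with a number $f_0$. If the formula is satisfiable then $\min f^H=f_0$, and otherwise $\min f^H\ge f_0+\theta_k$.*

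*Proof.* Number the columns $0,\dots,X-1$ and put $\Lambda=Y+2$. The first utterance has transcript

$$u_0\ \mathsf b\ u_1\ \mathsf b\ \cdots\ \mathsf b\ u_{X\Lambda}.$$

We call the $u_j$ *units*. Unit $\xi\Lambda+Y$ is the phone $\mathsf c$ and is the *marker* of column $\xi$. All other units are $\mathsf a$.

Each frame *allows* some phones and forbids the rest. The first frame allows only $\mathsf a$. It is followed by one block for each column $\xi$, made of $Y+1$ forced steps and then two free steps. Each step has two frames:

- In forced step $p$, the first frame allows only $\mathsf b$. The second allows $\mathsf a$, and also allows $\mathsf c$ if $p$ is a position of column $\xi$.
- In a free step, the first frame allows $\mathsf a$ and $\mathsf b$. The second allows only $\mathsf a$.

Thus $T_1=1+2X(Y+3)=O(Jm^4)$. Call an alignment *admissible* if it uses only allowed phones. It advances by one unit in a forced step, and by zero or one in a free step.

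Suppose an admissible alignment begins block $\xi$ at unit $\xi\Lambda+Y-p$, with $1\le p\le Y+1$. This holds for $\xi=0$ with $p=Y$. It enters the marker in forced step $p$, so $p$ is a position of column $\xi$. Its free steps advance by some $r\in\{0,1,2\}$ in total. It therefore begins the next block, if there is one, at unit $(\xi+1)\Lambda+Y-p'$ with $p'=p+1-r$. Here $p'\ne0$, because a free step cannot end on a marker.

By induction every admissible alignment traces a walk. It uses $\mathsf c$ exactly once in each block, at the frame corresponding to the position of the walk. Conversely, every walk from $Y$ to $Y$ arises in this way, by taking $r=p+1-p'$ in each block and $r=1$ in the last.

Write $\mathbf w=(w_0,z)$. The vectors $x_{t,s}$ are determined by the scores at $w_0=1$, which we choose as follows:

- an allowed $\mathsf a$ or $\mathsf b$ scores $0$;
- an allowed $\mathsf c$ scores $-5T_1$ minus the affine part of the corresponding board position;
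- a forbidden phone scores $-9T_1^2$.

Let $w_0=1$ and $\|z\|\le2T_1$. An allowed $\mathsf c$ then scores between $-8T_1$ and $-2T_1$. So admissible alignments score at least $-8T_1^2$, and all others at most $-9T_1^2$. By Lemma 3.2,

$$\max_{\mathbf s\in S_1}g_1(\mathbf s,\mathbf w)=-5T_1X+J\|z\|^2-V(z).\tag{5}$$

Every frame allows $\mathsf a$ or $\mathsf b$. Any other choice loses at least $2T_1$, whereas $\Delta_1\le T_1$. Hence $\max_{\mathbf s}[g_1+\Delta_1]$ is a constant $\Delta^*$ independent of $z$, which dynamic programming computes.

To hold $w_0$ at 1, put $E=20T_1^3$ and add $3E$ one-frame utterances with transcript $\mathsf a$. In them $\mathsf b$ and $\mathsf c$ score 0. The phone $\mathsf a$ scores $w_0$ in $2E$ of them and $-w_0$ in the others. Their total loss is

$$2E\max(0,1-w_0)+E\max(0,1+w_0)\ \ge\ 2E+E|w_0-1|,$$

with equality at $w_0=1$. The loss of the first utterance is $18T_1^3$-Lipschitz in $w_0$. Also $Jw_0^2\ge J-2J|w_0-1|$ and $J\le T_1$. Therefore $f^H(w_0,z)\ge f^H(1,z)$ for all $w_0$ and $z$.

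The loss is $2T_1$-Lipschitz in $z$. Comparing with $z=0$ shows that every minimizer of $f^H(1,\cdot)$ has $\|z\|\le2T_1$. This ball contains $[-1,1]^{d'}$, and on it (5) gives

$$f^H(1,z)=f_0+V(z),\qquad f_0=J+2E+\Delta^*+5T_1X.$$

Lemma 3.2 now gives the claim about $\min f^H$. The entries of the first utterance have $O(\log T_1)$ bits, so $n,G=O(T_1^3)$. □

**Theorem 3.1.** *Fix $d\ge2$ and consider three-state HMMs of the form (1). Under SETH, for all constants $0<\delta\le(d-1)/2$ and $C$, no algorithm finds an $\epsilon$-solution for $f^H$ in time $O(\kappa^{(d-1)/2-\delta}n^C)$. Under ETH, no algorithm does so in time polynomial in $n$.*

*Proof.* Apply Lemma 3.3 and take $\epsilon=\theta_k/4=\Theta(m^{-2k})$. Then $\kappa=O(J^6m^{2k+24})$. Evaluating $f^H$ to within $\epsilon$ at an $\epsilon$-solution decides satisfiability, and this needs only polynomially many digits of the solution. We may enlarge $C$, independently of $k$, so that the construction and this evaluation take time $O(n^C)$.

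An algorithm of the first kind would then decide the formula in time

$$O\big(J^{3(d'+C)}\,m^{k(d'-2\delta)+12(d'+C)}\big).$$

Fix $k\ge12(d'+C)/\delta$. The exponent of $m$ is at most $k(d'-\delta)$, and $m^{kd'}=O(2^\nu)$. The time is thus $2^{(1-\delta/d')\nu}\,\mathrm{poly}(J)$ whatever the clause width, which contradicts SETH.

An algorithm running in time $O(n^C)$ would decide the formula in time $2^{12C\nu/(d'k)}\,\mathrm{poly}(J)$ for every fixed $k$, which contradicts ETH. □

## 4. Global Optimization Algorithms

### The hard-max objective

Let $\Pi$ be the convex hull of the vectors $\sum_i\Phi(\mathbf x^i,\mathbf s^i)$ with $\mathbf s^i\in S_i$. Then $R_-(\mathbf w)=\max_{a\in\Pi}\langle a,\mathbf w\rangle$. Each $a\in\Pi$ gives a convex upper bound on the objective,

$$f_a(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+R_+(\mathbf w)-\langle a,\mathbf w\rangle\ \ge\ f^H(\mathbf w).$$

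Training with fixed alignments, as in (Sha & Saul, 2007), minimizes one such function. Algorithm 1 minimizes several, chosen by Dudley's (1974) construction for approximating a convex body. Vavasis (1992) used a grid in a similar way for indefinite quadratic programs. We assume $G>0$, since otherwise $\mathbf w=0$ is optimal.

**Algorithm 1** Global hard-max training

1. On each facet of $[-2G,2G]^d$, place a grid with $\lceil2\sqrt{d\kappa}\rceil$ intervals per side.
2. For each grid point $u$, compute the point $a\in\Pi$ nearest to $u$, and the minimizer of $f_a$.
3. Return the minimizer with the smallest value of $f^H$.

**Theorem 4.1.** *For fixed $d$ and HMMs of the form (1) with any number of states, Algorithm 1 finds an $\epsilon$-solution for $f^H$ in time $\kappa^{(d-1)/2}\,\mathrm{poly}(n)$.*

*Proof.* There are $O(\kappa^{(d-1)/2})$ grid points. The set $\Pi$ is a linear image of a product of flow polytopes on the trellises. The epigraph of $R_+$ is a projection of the polyhedron defined by the dynamic programming inequalities. Both tasks in line 2 are therefore rational convex quadratic programs of polynomial size, and such programs can be solved exactly in polynomial time (Kozlov et al., 1980).

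Let $\mathbf w^*$ minimize $f^H$, and let $a^*\in\Pi$ attain $R_-(\mathbf w^*)$. It suffices to show that some $a$ computed in line 2 satisfies

$$f_a(\mathbf w^*)-f^H(\mathbf w^*)=\langle a^*-a,\mathbf w^*\rangle\le\epsilon.$$

This is trivial if $\mathbf w^*=0$. Otherwise the ray from $a^*$ in direction $\mathbf w^*$ leaves the cube at a point $u^*=a^*+\tau\mathbf w^*$. Since $\|a^*\|\le G$, we have $\tau\|\mathbf w^*\|\ge G$. Comparing $f^H(\mathbf w^*)$ with $f^H(0)$ gives $\|\mathbf w^*\|\le4G/\lambda$. Hence $\tau\ge\lambda/4$.

Some grid point has $\|u-u^*\|^2\le G^2/\kappa\le\lambda\epsilon$. Its nearest point $a$ satisfies $\langle a^*-a,u-a\rangle\le0$, so

$$\tau\langle a^*-a,\mathbf w^*\rangle=\langle a^*-a,u^*-a^*\rangle\le\langle a^*-a,u^*-u\rangle-\|a^*-a\|^2\le\frac{\lambda\epsilon}4.$$

Dividing by $\tau$ finishes the proof. □

### The soft-max objective

We cut the parameter space into polynomially many cells, on each of which the scores are either negligible or nearly constant. Lemma 4.1 removes the negligible scores. Lemma 4.2 approximates what remains by expanding its logarithm in a zero-free disc, as is done for partition functions in (Barvinok, 2016). Theorem 4.2 then minimizes the approximation.

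Put $H=TN$. Since $N^{T_i}e^{T_i}\le e^{T_iN}$, we have $f^S(0)\le H$. Every minimizer therefore lies in the cube $W=[-1-H/\lambda,\,1+H/\lambda]^d$. Let

$$\eta=\frac{\epsilon\,3^{-H-1}}{16K},$$

and choose an integer $D=O(H+\log(K/\epsilon))$ with $e^{H-D}\le\eta$. Cut $W$ by the hyperplanes

$$\langle x^i_{t,s}-x^i_{t,s'},\mathbf w\rangle=\frac j{8T},\qquad j\in\mathbb Z,\quad|j|\le8TD,\tag{6}$$

taken over all frames and all pairs of states with different vectors. There are polynomially many hyperplanes. For fixed $d$, the closed full-dimensional cells can thus be listed in polynomial time.

Fix a cell $\mathcal C$. In each frame, one state has the largest score throughout $\mathcal C$. Subtract its score from all scores of that frame, which does not change $Q_i/P_i$. All frame scores are now nonpositive on $\mathcal C$, and one state sequence scores zero, so $\max(P_i,Q_i)\ge1$.

By (6), each frame score either stays at or below $-D$ on $\mathcal C$, or stays in a subinterval of $[-D,0]$ of length $1/8T$. Delete from $P_i$ and $Q_i$ all sequences that use a score of the first kind, and add $\eta$ to each sum. Call the results $\tilde P_i$ and $\tilde Q_i$. Let $\tilde f_{\mathcal C}$ be $f^S$ with these sums in place of $P_i$ and $Q_i$.

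**Lemma 4.1.** *If $\mathbf w\in\mathcal C$ and one of $f^S(\mathbf w)$ and $\tilde f_{\mathcal C}(\mathbf w)$ is at most $H+1$, then they differ by at most $\epsilon/8$.*

*Proof.* The deleted terms of each sum total at most $e^{H-D}\le\eta$. Hence $P_i\le\tilde P_i\le P_i+\eta$, and likewise for $Q_i$.

Let $\ell_i$ and $\tilde\ell_i$ be the two losses of utterance $i$. Then $e^{-\ell_i}=P_i/\max(P_i,Q_i)$, and similarly for $\tilde\ell_i$. The denominator is at least 1, so $|e^{-\ell_i}-e^{-\tilde\ell_i}|\le\eta$.

All terms of both objectives are nonnegative, so the larger of these two exponentials is at least $e^{-H-1}$. The ratio of the smaller to the larger is thus at least $1-\epsilon/16K$. This gives $|\ell_i-\tilde\ell_i|\le\epsilon/8K$, and we sum over $i$. □

**Lemma 4.2.** *For fixed $d$, one can compute in polynomial time rational polynomials $p_i$ with $|p_i-\log(\tilde Q_i/\tilde P_i)|\le\epsilon/8K$ on $\mathcal C$.*

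*Proof.* Let $c$ be a vertex of $\mathcal C$, and let $Z$ be $\tilde P_i$ or $\tilde Q_i$. For $\mathbf w\in\mathcal C$, the function

$$\zeta\mapsto Z\big(c+\zeta(\mathbf w-c)\big)/Z(c)$$

is a convex combination of functions $e^{\zeta v}$ with $|v|\le1/8$. For complex $|\zeta|\le2$ it lies within $e^{1/4}-1<1/3$ of 1. Its logarithm is then analytic and bounded by 1 on that disc.

By Cauchy's estimate, the $j$-th Taylor coefficient of this logarithm has modulus at most $2^{-j}$. The Taylor polynomial of $\log Z$ at $c$ of degree $M$ therefore has error at most $2^{-M}$ on $\mathcal C$. Take $M=\lceil\log_2(64K/\epsilon)\rceil$.

To compute it, write $e^{r(\mathbf w)}=e^{r(c)}e^{r(\mathbf w-c)}$ for each remaining frame score $r$. Replace each constant $e^{r(c)}\in[e^{-D},1]$, and the factor $e$ paid per unit of $\Delta_i$, by a rational within a factor $e^{\pm\epsilon/(128KT)}$. Every term of $Z$ is positive and has at most $2T$ such factors. So $\log Z$ changes by at most $\epsilon/64K$, and the argument above still applies.

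Now run the forward recursion on power series in $\mathbf w-c$, truncated at degree $M$. These have $O(M^d)$ rational coefficients of polynomial length. Divide by $Z(c)$, apply the series for $\log(1+u)$, and add a rational within $\epsilon/64K$ of $\log Z(c)$. The total error for the two logarithms is at most $6\epsilon/64K<\epsilon/8K$. □

**Theorem 4.2.** *For fixed $d$ and HMMs of the form (1) with any number of states, an $\epsilon$-solution for $f^S$ can be found in time polynomial in $n$. In particular, the dependence on $G$, $1/\lambda$ and $1/\epsilon$ is polylogarithmic.*

*Proof.* On each cell define

$$\hat f_{\mathcal C}(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_i\max(0,p_i(\mathbf w)).$$

By Lemma 4.2 this is within $\epsilon/8$ of $\tilde f_{\mathcal C}$.

We use the following result (Basu et al., 2006, Chapter 13). Given rational polynomials in a fixed number of variables, written densely, one can list in polynomial time all sign vectors they take, with a real algebraic point realizing each. Such a point can be approximated to $b$ bits in time polynomial in $b$ and the input length.

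On the set where $p_1,\dots,p_K$ have given signs, $\hat f_{\mathcal C}$ is a polynomial. So we can list these sign vectors and apply the result again to each, together with the inequalities of $\mathcal C$. This decides whether $\hat f_{\mathcal C}\le\tau$ somewhere on $\mathcal C$, and finds such a point. Bisection on $\tau\in[0,H+1]$ yields a cell $\mathcal C$ and a point $\mathbf w\in\mathcal C$ whose value is within $\epsilon/4$ of the least value over all cells.

Apply Lemmas 4.1 and 4.2 at a minimizer of $f^S$. They show that this least value is at most $\min f^S+\epsilon/4$. Hence

$$\tilde f_{\mathcal C}(\mathbf w)\le\min f^S+5\epsilon/8\le H+1.$$

Lemma 4.1 now gives $f^S(\mathbf w)\le\min f^S+3\epsilon/4$. On $W$, the function $f^S$ has a Lipschitz constant of polynomial bit length. Rounding $\mathbf w$ to a rational point of $W$ with polynomially many bits therefore costs at most $\epsilon/4$. □

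In their speech experiments, Do and Artières center the regularizer at the maximum likelihood model $\mathbf w^{MLE}$. The proof covers this case if we center $W$ there and take an integer $H\ge\max(TN,f^S(\mathbf w^{MLE}))$. The time is then polynomial in $n$ and in the initial loss $f^S(\mathbf w^{MLE})$.

## 5. Conclusion

We studied the true optimization error in large margin training of HMMs with uniform transitions and linear scores. For the hard-max objective and fixed $d$, the best exponent of $1/\lambda\epsilon$ is $(d-1)/2$ under SETH. The $O(1/\lambda\epsilon)$ guarantee for the approximation gap thus cannot become a global guarantee once there are four parameters. For the soft-max objective, a polylogarithmic dependence on $1/\epsilon$ is attainable for every fixed $d$.

These are worst-case results. The lower bound uses tied means and small $\epsilon$, and the degree of the polynomial in Theorem 4.2 grows with $d$. We leave open whether that theorem extends to multi-state left-right phone models with trainable transitions.
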